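# Resampling and reweighting beyond the trace bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-sample stochastic gradient descent with step size $\eta$ can be mean-square stable at an interpolating minimum only if the Hessian satisfies $\eta\operatorname{Tr}H\le2$. No fixed importance sampling distribution improves this bound. We ask whether any bound of this kind holds for the resampling-reweighting scheme of An and Ying, which samples in proportion to the current gradient norms.

If the mean-square error is required never to increase, a bound holds, with sharp constant $\pi$. For convergence there is none. We construct least-squares problems in dimension $d$ on which the scheme converges exponentially in mean square, from every starting point, while $\eta\operatorname{Tr}H\ge c\log d$. For orthogonal features of equal length the threshold is exactly $2/\operatorname{Tr}H$, but an arbitrarily small random perturbation of the step size raises it by a factor of order $d$, which is the largest possible order. In both cases the reason is that the scheme stops visiting samples that it has fitted by accident.

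## 1. Introduction

This paper studies how sharp a minimum a stochastic gradient method can hold. Near a minimum that fits all the data, gradient descent is linearly stable when $\eta\|H\|_2\le2$. For the square loss, single-sample stochastic gradient descent (SGD) needs the much stronger condition $\eta\operatorname{Tr}H\le2$ [6, 16]. This trace bound is a standard explanation of the preference of SGD for flat minima.

To retain sharp minima of $L=\frac1n\sum_il_i$, An and Ying [1] propose the resampling-reweighting (RR) scheme

$$\theta_{k+1}=\theta_k-\eta\Big(\frac1n\sum_{i=1}^n\|\nabla l_i(\theta_k)\|\Big)\frac{\nabla l_j(\theta_k)}{\|\nabla l_j(\theta_k)\|},\qquad \mathbb P(j=i)\propto\|\nabla l_i(\theta_k)\|.\tag{1.1}$$

They argue that it tolerates larger steps than SGD when the features have very different magnitudes. However, a fixed sampling distribution can also compensate for magnitudes. This raises the question: *does stability of the RR scheme still bound the trace of the Hessian?* Equivalently, is its largest stable step size always within a constant factor of that of the best fixed sampling distribution?

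### 1.1. Main contributions

1. We show that the answer is no. The unmodified scheme can be exponentially stable with $\eta\operatorname{Tr}H\ge c\log d$ (Theorem 3.4).
2. In an orthogonal example with $H=I$, the threshold is exactly $2/d$ (Lemma 2.1). If each step size is multiplied by an independent uniform number in $[1-\delta,1+\delta]$, every $\eta\le c_\delta$ is stable, in every dimension (Theorem 2.2). The price is a transient exponential in $\eta\operatorname{Tr}H$ (Lemma 2.3).
3. The one-step criterion used in [1] cannot detect either effect. It implies $\eta\operatorname{Tr}H\le\pi$, and $\pi$ is sharp (Lemma 3.1).

### 1.2. Related work

The stability view of minimum selection was developed in [15, 9]. The trace bound appears in [6] and [16, Proposition 3.2], and the exact mean-square threshold of SGD is found in [10]. These works use the linear recursion satisfied by the second moment. The RR scheme has no such recursion, because it remains nonlinear on a quadratic loss.

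Gradient-norm sampling minimizes the one-step variance [17, 8]. Adaptive rules can make more one-step progress than fixed ones when the gradients or residuals are uneven [13, 7, 5]. Our results concern step sizes at which the one-step estimate has the wrong sign on an open set of states.

The mechanism is related to Bouchaud's trap model [4], and the Lyapunov function was suggested by the problem of covering the line with random intervals [12]. Section 3.4 uses the classical method of averaging over a fast variable. Noise can stabilize linear systems almost surely [3], and random step sizes can accelerate gradient descent on separable problems [2]. Here the stabilization holds in mean square, and Lemma 3.1 shows that it cannot occur with fixed sampling.

## 2. Main idea from a motivating example

As in [1, Section 3.2], we take the square loss, linearize the model at an interpolating solution, and move that solution to the origin. Thus

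$$l_i(\theta)=\tfrac12(x_i\cdot\theta)^2,\qquad H=\frac1n\sum_ix_ix_i^\top.$$

For consistent least-squares problems no approximation is involved. We assume $x_i\ne0$ and $H\succ0$, and write $\|\cdot\|$ for the Euclidean norm.

The scheme depends on the data and on $\eta$ only through the measure

$$\mu=\frac\eta n\sum_i\|x_i\|^2\,\delta_{x_i/\|x_i\|}$$

on the unit sphere. Its mass is $|\mu|=\eta\operatorname{Tr}H$, and $\int uu^\top d\mu=\eta H$. With $s(\theta)=\int|u\cdot\theta|\,\mu(du)$, one step of (1.1) is

$$\theta'=\theta-s(\theta)\operatorname{sgn}(u\cdot\theta)\,u,\qquad u\sim\frac{|u\cdot\theta|}{s(\theta)}\,\mu(du),\tag{2.1}$$

and the origin is absorbing. This also makes sense when $\mu$ has infinite support. Direct computation gives

$$\mathbb E\theta'=(I-\eta H)\theta,\qquad \mathbb E\|\theta'\|^2=\|\theta\|^2-2Q(\theta),\qquad Q(\theta):=\eta\,\theta^\top H\theta-\tfrac12s(\theta)^2.\tag{2.2}$$

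We call a scheme *stable* if, for some $M$,

$$\mathbb E\|\theta_k\|^2\le M\|\theta_0\|^2\qquad\text{for all }k\text{ and }\theta_0.$$

This is the notion in [15, 10]. The scheme is *exponentially stable* if $M$ can be replaced by $M\rho^k$ with $\rho<1$. It is *monotonically stable* if one can take $M=1$, which is the notion in [1].

### 2.1. An orthogonal example

Take $n=d$ and $x_i=\sqrt d\,e_i$. Then $H=I$, and we put $K=\eta\operatorname{Tr}H=\eta d$. Let $r_i$ be the absolute value of the $i$-th coordinate of $\theta$, and let $b=\eta\sum_ir_i$. The scheme picks $i$ with probability proportional to $r_i$ and replaces $r_i$ by $|r_i-b|$.

**Lemma 2.1.** *In this example $Q(\theta_k)$ is nonincreasing along every trajectory. The scheme is stable if and only if $K\le2$. If $K>2$, no trajectory starting at $(1,\dots,1)$ converges to $0$.*

*Proof.* Let $r_i'=|r_i-b|$. Then

$$r_i'^2-r_i^2=(r_i'+r_i)(r_i'-r_i)\le b(r_i'-r_i).$$

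Indeed, $r_i'+r_i=b$ if $r_i\le b$. Otherwise $r_i'+r_i>b$ and $r_i'<r_i$. Since $Q=\eta\sum_ir_i^2-b^2/2$,

$$Q'-Q\le b(b'-b)-\tfrac12(b'^2-b^2)=-\tfrac12(b'-b)^2.$$

If $K\le2$, then $Q\ge0$ by Cauchy–Schwarz, and (2.2) gives stability. If $K>2$, then $Q_0=K-K^2/2<0$ at $(1,\dots,1)$. Hence $b_k^2\ge2|Q_0|$ for all $k$, and $\mathbb E\|\theta_k\|^2\ge2k|Q_0|$. ∎

So adaptivity gains nothing in this example. Now use the step size $\eta\xi_k$ at step $k$, where the $\xi_k$ are independent and uniform on $[1-\delta,1+\delta]$. The update becomes $r_i\mapsto|r_i-\xi_kb|$. The step in $\theta$ has the same mean as before and a larger variance.

**Theorem 2.2.** *For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that for every $d$, every $0<\eta\le c$ and every $\theta_0$,*

$$\mathbb E\|\theta_k\|_1^2\le Ce^{CK}\big(1-c\eta e^{-CK}\big)^k\|\theta_0\|_1^2.$$

The proof is in Section 3.3. Stability of the mean requires $\eta\le2$. Thus *any amount of jitter moves the threshold from $2/d$ to the order of the threshold of full gradient descent.*

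The following heuristic guides the proof. Run the scheme in continuous time, choosing coordinate $i$ at rate $r_i$. Updates occur at total rate $b/\eta$. If an updated value has density about $1/b$ near zero, then values land in $[0,y]$ at rate about $y/\eta$, *whatever the size of $b$*. A coordinate that lands at $y$ is trapped there for a time about $1/y$.

At time $t$, each dyadic range of ages between $1/b$ and $t$ therefore holds about $1/\eta$ trapped coordinates. There are only $d$ coordinates, so $\log(tb)\lesssim K$. This forces $b\lesssim e^{CK}/t$, which is geometric decay in the number of updates. It also suggests a large transient, and that transient does occur.

**Lemma 2.3.** *In the setting of Theorem 2.2, with $\theta_0=(1,\dots,1)$,*

$$\tfrac18e^{\delta K/2}\le\frac{\mathbb E\sup_k\|\theta_k\|_1}{\|\theta_0\|_1}\le Ce^{CK}.$$

The proof is in Appendix A.

## 3. Analysis of the general case

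We first record the trace bounds that do hold. We then turn the heuristic into a Lyapunov function. Finally we show that a second subgroup of samples can supply the jitter, so that the step size can stay constant.

### 3.1. Trace bounds

**Lemma 3.1.** *The following hold for every dataset.*

*(a) Suppose that sample $i$ is drawn with a fixed probability $p_i>0$ and reweighted by $1/(np_i)$. Let the step sizes be bounded and i.i.d. with mean $\eta$, independent of the indices. Then stability implies $\eta\operatorname{Tr}H\le2$.*

*(b) The RR scheme is monotonically stable if $\eta\operatorname{Tr}H\le2$, and only if $\eta\operatorname{Tr}H\le\pi$. Neither constant can be improved.*

*Proof.* (a) The update has the form $\theta'=(I-\gamma uu^\top)\theta$, with i.i.d. pairs $(\gamma,u)$, $\|u\|=1$ and $\mathbb E\gamma=|\mu|$. Let

$$\mathcal T(P)=\mathbb E(I-\gamma uu^\top)P(I-\gamma uu^\top).$$

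For $\rho>1$, stability makes $P=\sum_{k\ge0}\rho^{-k}\mathcal T^k(I)$ finite, and $\mathcal T(P)\preceq\rho P$. Therefore

$$\rho d\ge\operatorname{Tr}\big(P^{-1}\mathcal T(P)\big)=d-2|\mu|+\mathbb E\big[\gamma^2(u^\top Pu)(u^\top P^{-1}u)\big]\ge d-2|\mu|+|\mu|^2.$$

Letting $\rho\downarrow1$ gives $|\mu|\le2$.

(b) By (2.2), monotone stability is equivalent to $Q\ge0$. Cauchy–Schwarz gives $s(\theta)^2\le|\mu|\,\eta\,\theta^\top H\theta$, which proves sufficiency. For a standard Gaussian vector $g$,

$$\mathbb EQ(g)\le|\mu|-\tfrac12(\mathbb Es(g))^2=|\mu|-|\mu|^2/\pi,$$

which proves necessity.

Lemma 2.1 shows that $2$ is sharp. If $\mu$ is uniform on the sphere, then $Q>0$ away from the origin whenever $|\mu|<2/(d(\mathbb E|u_1|)^2)$. This bound tends to $\pi$ as $d\to\infty$. Strict positivity persists for sufficiently close finitely supported measures. ∎

**Remark.** Part (a) is essentially the bound of [6, 16]. It is attained by $p_i\propto\|x_i\|^2$, which gives the relaxed form of the randomized Kaczmarz method [14]. The ratio $\pi/2$ in (b) is the Gaussian constant familiar from the little Grothendieck theorem [11].

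### 3.2. A Lyapunov function that counts traps

Fix $N\ge1$ and $\epsilon>0$, and put $K=N\epsilon$. For nonzero $r\in[0,\infty)^N$ define

$$b=\epsilon\sum_ir_i,\qquad v_i=r_i/b,\qquad q_i=\epsilon v_i,\qquad \langle f(v)\rangle=\sum_iq_if(v_i).$$

The weights $q_i$ sum to one. Differentiation gives

$$\partial_{r_i}\langle f\rangle=\frac\epsilon b\big[(vf)'(v_i)-\langle(vf)'\rangle\big].\tag{3.1}$$

The construction has two parameters. The first is a number $\Lambda\ge1$, and we always assume $\Lambda\epsilon\le1/2$. The second is a function $\chi\in C^2[0,\infty)$ with $\chi(0)=0$ and $\chi''$ compactly supported. Put $c_0=\sup|\chi'|$ and

$$\tau(r)=\frac4b\exp\Big(c_0+\epsilon\sum_i\chi(v_i)\Big),\qquad \Phi(r,\sigma)=\prod_i\big(1-\Lambda\epsilon e^{-\sigma r_i}\big).$$

Then

$$4\le b\tau\le4e^{2c_0},\qquad \partial_{r_i}\log\tau=\frac\epsilon b\big[\chi'(v_i)-1-\langle\chi'\rangle\big].\tag{3.2}$$

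In the continuous-time picture, $e^{-\sigma r_i}$ is the probability that coordinate $i$ stays trapped for a further time $\sigma$. So $\Phi$ is a generating function for the number of such coordinates. Our Lyapunov function is

$$U(r)=\int_0^\infty\frac{\Phi(r,\sigma)}{(\sigma+\tau)^3}\,d\sigma,\qquad U(0)=0.$$

To describe its drift, let $\nu(d\sigma)=b^{-1}\Phi(r,\sigma)(\sigma+\tau)^{-4}d\sigma$, and let $Z(r)$ be the mass of $\nu$. For $\xi\ge0$ define

$$D(r,\xi)=\big\langle\chi(|v-\xi|)-\chi(v)\big\rangle-\big(1+\langle\chi'\rangle\big)\big\langle|v-\xi|-v\big\rangle,$$

$$F(r,\xi)=\int\Big[3-3b\tau D(r,\xi)-\Lambda b(\sigma+\tau)\big\langle e^{-b\sigma|v-\xi|}\big\rangle\Big]\,\nu(d\sigma).\tag{3.3}$$

From now on, the constants $c$, $C$ and those in $O(\cdot)$ may depend on $\chi$ and $\Lambda$, but never on $N$ or $\epsilon$. Since $e^{-2\Lambda K}\le\Phi\le1$ and $|D|\le C\xi$,

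$$ce^{-2\Lambda K}b^2\le U,\,Z\le Cb^2,\qquad |F|\le C(1+\xi)b^2.\tag{3.4}$$

**Lemma 3.2.** *Let $r^i$ be $r$ with $r_i$ replaced by $|r_i-\xi b|$. If $\epsilon(1+\xi)\le c$, then*

$$\sum_iq_iU(r^i)-U(r)\le\epsilon F(r,\xi)+C\epsilon^2(1+\xi)^2Z(r).\tag{3.5}$$

*For every $\xi\ge1$, the same inequality holds with error term $C\epsilon^2\xi^2b^2$.*

*Proof.* We first change $\Phi$ while keeping $\tau$ fixed. Let $\Phi_{-i}\ge\Phi$ be the product with its $i$-th factor omitted. Then

$$\Phi(r^i,\sigma)-\Phi(r,\sigma)=\Lambda\epsilon\,\Phi_{-i}\big(e^{-\sigma r_i}-e^{-\sigma|r_i-\xi b|}\big).$$

Since $q_i=\epsilon r_i/b$, it follows that

$$\sum_iq_i\Phi(r^i,\sigma)-\Phi\le\frac\epsilon b\Big[\partial_\sigma\Phi-\Lambda b\,\Phi\,\big\langle e^{-b\sigma|v-\xi|}\big\rangle\Big].$$

Multiply by $(\sigma+\tau)^{-3}$ and integrate by parts. The boundary term at $\sigma=0$ is negative and can be dropped. What remains is $\epsilon$ times the first and third terms of (3.3).

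Next we change $\tau$. Let $h_i=\log\tau(r^i)-\log\tau(r)$. The segment from $r$ to $r^i$ has length at most $\xi b$. Along it, $b$ changes by a factor $1+O(\epsilon\xi)$, and $\langle\chi'\rangle$ changes by $O(\epsilon\xi)$ by (3.1). As $v\chi''(v)$ is bounded, integrating (3.2) gives

$$h_i=\epsilon\int_{v_i}^{|v_i-\xi|}\big[\chi'(y)-1-\langle\chi'\rangle+O(\epsilon\xi)\big]\,dy.$$

Hence $|h_i|\le C\epsilon\xi$ and $\sum_iq_ih_i=\epsilon D+O(\epsilon^2\xi^2)$.

The ratio $\Phi(r^i,\sigma)/\Phi(r,\sigma)$ is $1+O(\epsilon)$, uniformly in $\sigma$. Therefore, for $|h|\le1$,

$$\frac d{dh}\int_0^\infty\frac{\Phi(r^i,\sigma)}{(\sigma+\tau e^h)^3}\,d\sigma=-3b\tau Z\,\big(1+O(\epsilon+|h|)\big).$$

Integrating up to $h_i$ and averaging over $i$ gives the second term of (3.3), with the error in (3.5).

The last assertion follows from (3.4) and (3.5) when $\epsilon(1+\xi)\le c$. Otherwise $\epsilon\xi\ge c/2$. Then both $U(r^i)\le C(1+\epsilon\xi)^2b^2$ and $\epsilon|F|$ are at most $C\epsilon^2\xi^2b^2$. ∎

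The next lemma gives a criterion for negative drift. Its number $p$ will be the total weight of the coordinates that one update can send close to zero.

**Lemma 3.3.** *Let $\lambda$ be a measure on $[0,\infty)$ with mass at most one and finite first moment. Suppose that for some $p\ge0$ and all $t\ge0$,*

$$\int D(r,\xi)\,\lambda(d\xi)\ge\frac12-C_1p,\qquad \int\big\langle e^{-t|v-\xi|}\big\rangle\,\lambda(d\xi)\ge\frac{c_1p}{1+t}.\tag{3.6}$$

*If $\Lambda\ge12e^{2c_0}C_1/c_1$, then $\int F(r,\xi)\,\lambda(d\xi)\le-3Z(r)$.*

*Proof.* We have $b(\sigma+\tau)\ge1+b\sigma$. So the $\lambda$-integral of the bracket in (3.3) is at most

$$3-\tfrac32b\tau+(3b\tau C_1-\Lambda c_1)p,$$

which is at most $-3$ by (3.2). ∎

The conditions (3.6) do not involve $\Lambda$. We may therefore choose $\chi$ first and $\Lambda$ afterwards.

### 3.3. Stability analysis with a random step size

*Proof of Theorem 2.2.* Take $N=d$ and $\epsilon=\eta$, and let $\lambda$ be the law of $\xi$. Choose a nonnegative $\phi\in C^2[0,\infty)$ such that

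- $\phi(v)=v^2$ on $[0,1-\delta]$ and $\phi=0$ on $[1+\delta,\infty)$;
- $\int_0^t(\phi(y)-y^2)\,dy\ge0$ for all $t\le1+\delta$.

Such a function is obtained by cutting off $v^2$ inside $(1,1+\delta)$ and adding a large bump inside $(1-\delta,1)$. Put $B=6/\delta^2$ and $\chi(v)=B(\phi(v)-v)$.

For $v<1-\delta$ we have $\mathbb E\phi(\xi-v)\ge\mathbb E(\xi-v)^2$, and so

$$\mathbb E\chi(|v-\xi|)-\chi(v)\ge B\operatorname{Var}\xi=2,\qquad \mathbb E|v-\xi|-v=1-2v,\qquad \chi'(v)=-B(1-2v).$$

For $v>1+\delta$, since $\phi\ge0$,

$$\mathbb E\chi(|v-\xi|)-\chi(v)\ge B,\qquad \mathbb E|v-\xi|-v=-1,\qquad \chi'(v)=-B.$$

Let $p_-$, $p$, $p_+$ be the $q$-weights of the coordinates with $v_i$ below, inside and above $[1-\delta,1+\delta]$. Set $g=\langle(1-2v)\mathbf 1_{v<1-\delta}\rangle$, so that $|g|\le p_-$. With $C'$ depending only on $\delta$,

$$\begin{aligned}\mathbb ED&\ge2p_-+Bp_+-\big(1-B(g+p_+)\big)(g-p_+)-C'p\\&=2p_--g+p_++B\big(g^2+p_+-p_+^2\big)-C'p\\&\ge1-(1+C')p.\end{aligned}$$

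For $v\in[1-\delta,1+\delta]$,

$$\mathbb Ee^{-t|v-\xi|}\ge\frac1{2\delta}\int_0^\delta e^{-ty}\,dy\ge\frac1{2(1+t)}.$$

Thus (3.6) holds with constants depending only on $\delta$. Fix $\Lambda$ as in Lemma 3.3. Since $\xi\le2$, (3.5) and (3.4) give, for $\epsilon\le c$,

$$\mathbb EU(r')-U(r)\le-3\epsilon Z+C\epsilon^2Z\le-c\epsilon e^{-2\Lambda K}U(r).\tag{3.7}$$

Iterating (3.7) and using (3.4) with $b=\eta\|\theta\|_1$ proves the theorem. ∎

### 3.4. Stability analysis with a constant step size

We now return to the unmodified scheme (1.1).

**Theorem 3.4.** *There are absolute constants $c>0$ and $d_0$ with the following property. For every $d\ge d_0$ and $\eta>0$, there is a finite dataset in $\mathbb R^d$, with features of equal norm and $H\succ0$, such that*

$$\eta\operatorname{Tr}H\ge c\log d,\qquad \eta\|H\|_2\ge\tfrac12,$$

*and the RR scheme with constant step size $\eta$ is exponentially stable. Exponential stability persists under small perturbations of the data and of $\eta$.*

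We first construct a population with two subgroups, and then sample from it.

#### 3.4.1. The two subgroups

Let $d=3+N$, $K=N\epsilon\ge1$, $\epsilon\le1$, $0<\alpha\le1/50$ and $\kappa=\sqrt{1-\alpha^2}$. The measure $\mu$ is the sum of two parts.

- **Sparse subgroup:** mass $\epsilon$ at each $(0,e_i)$, $1\le i\le N$.
- **Dense subgroup:** mass $2/\kappa^2$, distributed as $(\kappa\omega,\alpha e_J)$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^3$, and $J$ is an independent uniform index.

Then

$$\eta H=\operatorname{diag}\Big(\tfrac23I_3,\ \big(\epsilon+\tfrac{2\alpha^2}{\kappa^2N}\big)I_N\Big),\qquad \eta\operatorname{Tr}H\ge K.$$

The dense subgroup makes the step length fluctuate. The coupling $\alpha$ is needed because, without it, the sparse coordinates would form an invariant subspace on which Lemma 2.1 applies.

Write $\theta=(\kappa z,w)$, $a=\|z\|$, $r_i=|w_i|$ and $b=\epsilon\sum_ir_i$. The step length is

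$$s=A+b,\qquad A=2\,\mathbb E\big|\omega\cdot z+\alpha\kappa^{-2}w_J\big|.$$

The variable $\omega\cdot z$ is uniform on $[-a,a]$, and $\mathbb E|w_J|=b/K$. By symmetry, convexity and the triangle inequality,

$$\max(a,\,2\alpha b/K)\le A\le a+4\alpha b.\tag{3.8}$$

A sparse step has probability $b/s$. It leaves $z$ unchanged and performs the update of Lemma 3.2 with $\xi=s/b$. A dense step has probability $A/s$. It changes $z$ by $\pm s\omega$ and changes one $r_i$ by at most $\alpha s$.

The mean increment of $z$ is $-\frac23z$, and its second moment is $sA$. Using $A\le a+b$, we obtain

$$\mathbb Ea'^2=sA-\tfrac13a^2\le\tfrac34a^2+29b^2,\qquad b'^2\le b^2+3\epsilon s^2,\qquad s^2\le2a^2+8b^2.$$

Fix a number of steps $m$ and let $S=\sum_{k<m}\mathbb Es_k^2$, which is finite. For $k\le m$ these inequalities give

$$\mathbb Eb_k^2\le b_0^2+3\epsilon S,\qquad \mathbb Ea_k^2\le(3/4)^ka_0^2+116(b_0^2+3\epsilon S).$$

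Hence $S\le8a_0^2+240m(b_0^2+3\epsilon S)$. If $m\epsilon\le1/1440$ and $m$ exceeds an absolute constant, then

$$S\le16a_0^2+480mb_0^2,\qquad \mathbb Ea_m^2\le\tfrac12a_0^2+232b_0^2.\tag{3.9}$$

#### 3.4.2. Averaging over the dense subgroup

We use two lemmas, proved in Appendices B and C. The first lets us freeze the sparse coordinates for $m$ steps.

**Lemma 3.5.** *For $a\ge0$ put $G(r,a)=F(r,\xi)/\xi$ with $\xi=1+a/b$, and put $G(0,a)=0$. The functions $U$ and $G$ are locally Lipschitz, $|G|\le Cb^2$, and almost everywhere*

$$|\partial_aG|\le Cb,\qquad |\partial_{r_i}U|+|\partial_{r_i}G|\le C\epsilon b.$$

The second shows that the dense subgroup supplies the jitter.

**Lemma 3.6.** *There is an absolute constant $c_*>0$ such that the following holds whenever $m\epsilon$ and $K/(m\alpha)$ are below an absolute constant. If $b_0=1$ and $a_0^2\le m$, then the measure $\Pi=\frac1m\sum_{k<m}\operatorname{Law}(1+a_k)$ satisfies*

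$$\Pi\big((65,\infty)\big)\le\tfrac18,\qquad \Pi(d\xi)\ge c_*\,d\xi\ \text{ on }[3,65].$$

*Proof of Theorem 3.4.*

**Choice of $\chi$ and $\Lambda$.** Let $\chi\ge0$ be smooth, supported in $[3,6]$, and equal to $16/c_*$ on $[4,5]$. For a measure $\Pi$ as in Lemma 3.6, put $\lambda(d\xi)=\Pi(d\xi)/\xi$. This measure has mass at most one, and $\int\xi\,d\lambda=1$. Let $p=\langle\mathbf 1_{[3,65]}(v)\rangle$ and

$$h(v)=\int\big[\chi(|v-\xi|)-\chi(v)-(|v-\xi|-v)\big]\,\lambda(d\xi).$$

Since $|\langle\chi'\rangle|\le c_0p$, we have $\int D\,d\lambda\ge\langle h\rangle-c_0p$. We bound $h$ in three ranges.

- For $v<3$, the values $\xi\in[v+4,v+5]\subset[4,8]$ give $h(v)\ge2-1=1$.
- For $v>65$, we have $h(v)\ge\Pi([1,65])-\Pi((65,\infty))\ge3/4$.
- For $v\in[3,65]$, we have $h(v)\ge-c_0-1$.

In the last range, also

$$\int e^{-t|v-\xi|}\,d\lambda\ge\frac{c_*}{65}\int_0^1e^{-ty}\,dy\ge\frac{c_*}{65(1+t)}.$$

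So (3.6) holds for every $r\ne0$, with $C_1=2c_0+2$ and $c_1=c_*/65$. Fix $\Lambda$ as in Lemma 3.3. All the constants $c,C$ are now absolute.

**Choice of the data.** Set

$$K=\frac{\log N}{10\Lambda},\qquad \epsilon=\frac KN,\qquad \alpha=N^{-3/10},\qquad m=\lceil N^{3/5}\rceil.$$

By (3.4), $Z\ge\gamma b^2$ with $\gamma=cN^{-1/5}\le1$. As $N\to\infty$,

$$\alpha+m\epsilon=o(\gamma),\qquad m\gamma\to\infty,\qquad K/(m\alpha)\to0.\tag{3.10}$$

In particular, all the earlier conditions on the parameters hold for large $N$.

**Drift over $m$ steps.** By Lemma 3.2, sparse steps contribute at most $\epsilon G(r,A)+C\epsilon^2s^2$ to the conditional mean increment of $U$. By Lemma 3.5, dense steps contribute at most $C\epsilon\alpha s^2$. By (3.8) and Lemma 3.5, $|G(r,A)-G(r,a)|\le C\alpha b^2$. Thus

$$\mathbb EU(r')-U(r)\le\epsilon G(r,a)+C\epsilon(\epsilon+\alpha)s^2.$$

Write $r(k)$ for the vector $r$ at step $k$. Step $j$ changes one coordinate by at most $s_j$, and $b_j,b_{j+1}\le2s_j$. Lemma 3.5 therefore gives

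$$|G(r(k),a)-G(r(0),a)|\le C\epsilon\sum_{j<k}s_j^2\qquad\text{for all }a\ge0.$$

Summing over $k$,

$$\mathbb EU(r(m))-U(r(0))\le\epsilon\sum_{k<m}\mathbb EG(r(0),a_k)+C\epsilon(\alpha+m\epsilon)S.\tag{3.11}$$

Let $\theta_0\ne0$, and suppose first that $a_0^2\le mb_0^2$. By homogeneity we may take $b_0=1$. Lemmas 3.6 and 3.3 give

$$\sum_{k<m}\mathbb EG(r(0),a_k)=m\int F(r(0),\xi)\,\lambda(d\xi)\le-3m\gamma.$$

Also $S\le496m$. By (3.10), the right side of (3.11) is then at most $-\epsilon m\gamma b_0^2$.

If instead $a_0^2>mb_0^2$, the bounds $|G|\le Cb^2$ and (3.9) show that the right side is at most $C\epsilon a_0^2$. In both cases, with an absolute $C_2>0$,

$$\mathbb EU(r(m))-U(r(0))\le-\epsilon m\gamma b_0^2+C_2\epsilon a_0^2.$$

Let $V(\theta)=U(r)+4C_2\epsilon a^2$. By (3.9),

$$\mathbb EV(\theta_m)-V(\theta_0)\le-\epsilon(m\gamma-928C_2)b_0^2-C_2\epsilon a_0^2.$$

For large $N$ both coefficients on the right are negative. For fixed $N$, both $V$ and $a^2+b^2$ are comparable to $\|\theta\|^2$. So $\mathbb EV$ contracts by a fixed factor every $m$ steps. A single step multiplies $\|\theta\|$ by at most $1+|\mu|$, and exponential stability for $\mu$ follows.

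**Passage to finite data.** Let $f_k(\mu,\theta)=\mathbb E_\theta\|\theta_k\|^2$. By homogeneity and the Markov property, exponential stability is equivalent to

$$\max_{\|\theta\|=1}f_k(\mu,\theta)<1\quad\text{for some }k.$$

By induction on $k$, the function $f_k$ is jointly continuous in $\theta$ and $\mu$, for the weak topology on measures with $H\succ0$. Indeed, the update (2.1) is discontinuous only where $u\cdot\theta=0$, and there its weight $|u\cdot\theta|$ vanishes. Continuity at $\theta=0$ follows from $f_k\le(1+|\mu|)^{2k}\|\theta\|^2$. Exponential stability is therefore an open condition on $\mu$.

Draw $u_1,u_2,\dots$ independently from $\mu/|\mu|$ and put $x_i=\sqrt{|\mu|/\eta}\,u_i$. The associated measures have mass $|\mu|\ge K$ and converge weakly to $\mu$ almost surely. Hence, almost surely, the first $n$ samples have all the stated properties for every sufficiently large $n$. ∎

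## 4. Conclusion

The trace bound holds for every fixed sampling distribution, and it holds for the RR scheme with constant $\pi$ when the mean-square error must never increase. It fails by an unbounded factor when only convergence is required. The failure comes from the long-time distribution of the residuals, which a one-step variance comparison does not see.

With a randomized step size, the gain over fixed sampling has the optimal order $d$. With a constant step size, we have shown that the largest stable value of $\eta\operatorname{Tr}H$ in dimension $d$ is at least $c\log d$. It is at most $2d$ by (2.2), and we have not determined its exact order. The constants in our proofs are poor, and Lemma 2.3 shows that the transients can be very large, so these results do not recommend such step sizes in practice.

## Appendix A. Proof of Lemma 2.3

By (3.7), $U(r(k))$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb E\sup_k\sqrt{U(r(k))}\le2\sqrt{U(r(0))}$, and the upper bound follows from (3.4).

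For the lower bound, run the chain in continuous time, updating coordinate $i$ at rate $r_i$. The total rate is $b/\eta$. There is no explosion, since $\sup b<\infty$ almost surely. For $\sigma>0$,

$$\mathbb E_\xi e^{-\sigma|r_i-\xi b|}\le\frac1{\delta b\sigma}.$$

Let $h=2e^{-\delta K/2}$. A coordinate is constant between its own updates. So the expected number of coordinates whose last update in $[0,2]$ occurs in $[0,2-h]$ is

$$\mathbb E\int_0^{2-h}\sum_ir_i(t)\,\mathbb E_\xi e^{-(2-t)|r_i(t)-\xi b(t)|}\,dt\le\frac1{\delta\eta}\log\frac2h=\frac d2.$$

The expected number of coordinates with no update in $[0,2]$ is $de^{-2}<d/4$. Hence the expected number of updates in $(2-h,2]$ is at least $d/4$. It is also at most $(h/\eta)\,\mathbb E\sup b$. Since $b_0=\eta d$, we obtain $\mathbb E\sup b\ge b_0e^{\delta K/2}/8$. ∎

## Appendix B. Proof of Lemma 3.5

Let $r\ne0$ and $\xi\ge1$, and write $t=b\sigma$ and $E=\langle e^{-b\sigma|v-\xi|}\rangle$. Derivatives in $r_i$ are taken with $\sigma$ and $\xi$ fixed. From the definitions and (3.2),

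$$|\partial_{r_i}\log b|+|\partial_{r_i}\log\tau|\le\frac{C\epsilon}b,\qquad |\partial_{r_i}\Phi|\le\frac{\Lambda t\epsilon}b.$$

These bounds give $|\partial_{r_i}U|\le C\epsilon b\int_0^\infty(1+t)(t+4)^{-3}dt\le C\epsilon b$.

The functions $\chi(|v-\xi|)-\chi(v)$ and $|v-\xi|-v$ are bounded by $C\xi$. Their derivatives in $v$ are bounded, and vanish for $v\ge\xi+C$. Moreover $vt\,e^{-t|v-\xi|}\le1+t\xi$. Hence (3.1) gives

$$|\partial_{r_i}D|\le\frac{C\xi\epsilon}b,\qquad |\partial_{r_i}E|\le\frac{C(1+t\xi)\epsilon}b.$$

Directly from the definitions, $|\partial_\xi D|\le C$ and $|\partial_\xi E|\le t$.

We have $\nu(d\sigma)\le b^2(t+4)^{-4}dt$, and $(1+t)^2$ is integrable against $(t+4)^{-4}dt$. Differentiating (3.3) under the integral therefore yields

$$|\partial_{r_i}F|\le C\xi\epsilon b,\qquad |\partial_\xi F|\le Cb^2.$$

Together with (3.4), this gives $|F/\xi|\le Cb^2$ and $|\partial_\xi(F/\xi)|\le Cb^2/\xi$. For $\xi=1+a/b$ we have $\partial_a\xi=1/b$ and $|\partial_{r_i}\xi|\le\epsilon\xi/b$. The stated bounds follow from the chain rule. Both $U$ and $G$ are $O(b^2)$, so the resulting Lipschitz estimates extend to $r=0$. ∎

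## Appendix C. Proof of Lemma 3.6

The hypotheses make $m$ large and $\epsilon$ small. By (3.9), $\frac1m\sum_{k<m}\mathbb Ea_k^2\le S/m\le496$. Hence

$$\frac1m\sum_{k<m}\mathbb P(a_k>64)\le\frac{496}{64^2}<\frac18,\tag{C.1}$$

which is the first assertion.

**Regular times.** Call a time $k$ *regular* if $a_k\in[0.95,64]$ and $b_k\in[0.95,1.05]$. Since $|b_{k+1}-b_k|\le\epsilon s_k$, Markov's inequality shows that $b_k\in[0.95,1.05]$ for all $k\le m$, except with probability at most $20\sqrt{496}\,m\epsilon$.

By (3.8), each step from a nonzero state is dense with conditional probability at least $\alpha/K$. After a dense step, $a'\ge s-a\ge b$, and sparse steps do not change $a$. Therefore, except with probability

$$20\sqrt{496}\,m\epsilon+e^{-\alpha\lfloor m/4\rfloor/K}\le\tfrac18,$$

we have $a_k\ge0.95$ and $b_k\in[0.95,1.05]$ for all $m/4\le k\le m$. By (C.1), the expected number of regular times in $[m/4,3m/4]$ is at least

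$$\tfrac78(m/2-1)-m/8\ge m/4.\tag{C.2}$$

**Density after one step.** Let $a>0$. A dense step gives $a'^2=a^2+s^2-2asT$, where

$$T=\frac{\omega\cdot z}a\operatorname{sgn}(\omega\cdot z+y_J),\qquad y_J=\alpha\kappa^{-2}w_J.$$

The probability that the step is dense and $T\in dt$ is

$$\frac1s\,\mathbb E_J\big[(at+y_J)_++(at-y_J)_+\big]\,dt\ge\frac{2at}s\,dt,\qquad 0\le t\le1.$$

We have $|dT/da'|=a'/(as)$, and $2T\ge a/s$ when $a'\le s$. So the law of $a'$ dominates the density $aa'/s^3$ on $[s-a,s]$.

Suppose that $a\in[0.95,64]$ and $b\in[0.9,1.1]$. Then (3.8) gives $s-a\in[0.9,1.2]$ and $s\le66$. With $c'=66^{-3}$, it follows that

$$\mathbb P(a'\in dy)\ge c'\,dy\qquad\text{on }[1.2,\,a+0.9].\tag{C.3}$$

**Density after 126 steps.** Start at a regular time, and keep only the paths on which $a$ stays in $[0.95,64]$. For small $\epsilon$, the value of $b$ stays in $[0.9,1.1]$ for 126 steps along these paths. So (C.3) applies at each step.

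Let $I_j=[1.2,\min(1.2+j/2,\,64)]$. After one step the density is at least $c'$ on $I_1$. If $a$ lies in the top subinterval of length $0.4$ of $I_j$, then $[1.2,a+0.9]\supset I_{j+1}$. By induction, after 126 steps the law of $a$ dominates the density $c'(0.4c')^{125}$ on $[1.2,64]$.

Finally, apply this at each time in $[m/4,3m/4]$, on the event that the time is regular. The Markov property and (C.2) give the second assertion with $c_*=c'(0.4c')^{125}/4$. ∎

## References

[1] J. An and L. Ying, *Combining resampling and reweighting for faithful stochastic optimization*, arXiv:2105.14694.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[3] L. Arnold, H. Crauel and V. Wihstutz, *Stabilization of linear systems by noise*, SIAM J. Control Optim. 21 (1983).

[4] J.-P. Bouchaud, *Weak ergodicity breaking and aging in disordered systems*, J. Phys. I France 2 (1992).

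[5] E. Coleman, *Residual-weighted randomized Jacobi: sharpened bounds via residual concentration and asynchronous extension*, arXiv:2606.01232.

[6] A. Défossez and F. Bach, *Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions*, AISTATS, 2015.

[7] R. M. Gower, D. Molitor, J. Moorman and D. Needell, *On adaptive sketch-and-project for solving linear systems*, SIAM J. Matrix Anal. Appl. 42 (2021).

[8] A. Katharopoulos and F. Fleuret, *Not all samples are created equal: deep learning with importance sampling*, ICML, 2018.

[9] C. Ma and L. Ying, *On linear stability of SGD and input-smoothness of neural networks*, NeurIPS, 2021.

[10] R. Mulayoff and T. Michaeli, *Exact mean square linear stability analysis for SGD*, COLT, 2024.

[11] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc. 49 (2012).

[12] L. A. Shepp, *Covering the line with random intervals*, Z. Wahrsch. Verw. Gebiete 23 (1972).

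[13] S. U. Stich, A. Raj and M. Jaggi, *Safe adaptive importance sampling*, NeurIPS, 2017.

[14] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl. 15 (2009).

[15] L. Wu, C. Ma and W. E, *How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective*, NeurIPS, 2018.

[16] L. Wu and W. J. Su, *The implicit regularization of dynamical stability in stochastic gradient descent*, ICML, 2023.

[17] P. Zhao and T. Zhang, *Stochastic optimization with importance sampling for regularized loss minimization*, ICML, 2015.
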